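# When Time Division Achieves the Capacity Region of the One-Bit Gaussian Multiple Access Channel with Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real Gaussian multiple access channel (MAC) with average power constraints and a zero-threshold one-bit analog-to-digital converter (ADC). Suppose that the channel gains are random signs known only to the receiver. For two transmitters, we prove that time division with antipodal signaling achieves the entire capacity region if and only if both signal-to-noise ratios (SNRs) are at most an explicit constant $P^\dagger\approx0.601$. This gives the region in closed form in that range. For any number of transmitters, time division attains every achievable rate tuple whose energy budgets per bit are at most twice the Shannon limit. Two further results concern two transmitters at sufficiently small SNR. Under symmetric fading, the optimality of time division changes at an explicit threshold on the fourth moments of the gains. With unit gains, time division achieves an arc of the boundary.

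**Index Terms:** Gaussian multiple access channel, one-bit quantizer, capacity region, time division.

## I. Introduction

Fast, finely resolved ADCs draw much power [1], which makes one-bit front ends attractive for wideband and energy-limited receivers. Such a front end changes which signals are worth sending. On the point-to-point Gaussian channel with a zero threshold, antipodal inputs are optimal at every SNR [2].

The single-user problem has been studied in several other settings. In [3], a large threshold and rare, strong pulses are shown to remove the low-SNR quantization loss. Second-order low-SNR expansions for vector channels are derived in [4], and optimal inputs for phase-quantized fading channels in [5].

The closest work is that of Rassouli, Varasteh and Gündüz [6] on the two-transmitter one-bit MAC with unit gains. They prove that boundary points are achieved by discrete inputs and bound the number of mass points. Their journal version conjectures that time division achieves the sum capacity. High-SNR multiterminal results for other receiver architectures appear in [7]. These works do not determine the boundary at a finite SNR.

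We ask whether simultaneous transmission enlarges the rate region at all. Without quantization it always does [8], and its advantage persists at low power [9]. With a one-bit ADC, two transmitters and random signs, we show that it gains nothing exactly when both SNRs are at most about $-2.2$ dB. The main tool is an inequality that bounds the energy efficiency of any group of transmitters in terms of the total information. It also gives part of the boundary for any number of transmitters. For fading, and for the unit-gain channel of [6], our results need sufficiently small SNR. In the latter case they cover only part of the boundary.

Section II describes the model and Section III states the results. Section IV proves the first two theorems, and Section V concludes. The remaining proofs are in the appendices.

**Notations.** Rates are in nats. $\Phi$ is the standard normal distribution function, $Q=1-\Phi$, and $H_b$ is the binary entropy. We set
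$$\theta=1-\tfrac2\pi,\qquad \delta=\tfrac12-\theta,\qquad \gamma=\tfrac13\left(1-\tfrac1\pi\right).$$
The numerical steps only evaluate explicit functions at finitely many stated points.

## II. System model and preliminaries

There are $K\ge2$ transmitters with independent messages. The receiver observes
$$Y_i=\Gamma\Big(\sum_{j=1}^KG_{j,i}X_{j,i}+Z_i\Big),\qquad \Gamma(x)=\mathbf 1\{x\ge0\},$$
where the $Z_i$ are i.i.d. $\mathcal N(0,1)$. The gains are i.i.d. in time, independent of each other and of the noise, and known only to the receiver. We consider three models.

- *Random signs:* $G_j$ is uniform on $\{-1,1\}$.
- *Symmetric fading:* $G_j$ is symmetric, has finite moments of all orders, and $\mathbb EG_j^2=1$.
- *Unit gains:* $G_j=1$, as in [6].

Each codeword of transmitter $j$ has average power at most $P_j>0$. By the MAC coding theorem ([8, Ch. 4], [6, Prop. 1]), the average-error capacity region $\mathscr C$ is the closure of the set of non-negative tuples satisfying
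$$\sum_{j\in A}R_j\le I(X_A;Y\mid X_{A^c},G,U)\quad\text{for all }A\subseteq\{1,\dots,K\}.\tag1$$
Here the inputs are independent given a finite-valued $U$, and $\mathbb EX_j^2\le P_j$.

Let $W_s$ be the law of $\Gamma(s+Z)$, and define
$$u=2\Phi-1,\quad \ell=\operatorname{artanh}u,\quad f(x)=\ln2-H_b(Q(x)),\quad c(t)=f(\sqrt t),\quad \eta(t)=\frac{c(t)}t.$$
Then $f(s)=D(W_s\|W_0)$, $f'=\ell u'$, and $\pi c(t)=t-\gamma t^2+O(t^3)$. The function $c$ is increasing and strictly concave, and the efficiency $\eta$ decreases from $1/\pi$ to $0$.

Antipodal signaling at power $t$ gives transmitter $j$ alone the rate $c_j(t)=\mathbb Ec(tG_j^2)$. A *time-division point* is a tuple
$$R_j=\tau_jc_j(t_j),\qquad t_j=P_j/\tau_j,\qquad \tau_j>0,\qquad \textstyle\sum_j\tau_j=1.$$
We call the $t_j$ its *burst SNRs*. Let $\mathscr T\subseteq\mathscr C$ be the closure of the set of non-negative tuples dominated by such points.

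## III. Main results

Let $P^\dagger\approx0.6012$ be the unique positive solution of
$$c(P)+(4\ln2-P)\,c'(P)=\ln2.\tag2$$
Let $t^*\approx1.108$ solve $\eta(t^*)=1/4$.

**Theorem 1.** For two transmitters with random signs, $\mathscr C=\mathscr T$ if and only if $\max\{P_1,P_2\}\le P^\dagger$. In that case, $\mathscr C$ consists of the non-negative pairs that satisfy, for some $\tau\in[0,1]$,
$$R_1\le\tau\Big[\ln2-H_b\big(Q\big(\sqrt{P_1/\tau}\big)\big)\Big],\qquad R_2\le(1-\tau)\Big[\ln2-H_b\big(Q\big(\sqrt{P_2/(1-\tau)}\big)\big)\Big].$$

**Theorem 2.** For $K$ transmitters with random signs, the following hold.

1. A time-division point is on the boundary of $\mathscr C$ if none of its burst SNRs exceeds $t^*$, or if at most one exceeds $P^\dagger$.
2. A tuple with $R_j\ge P_j/4$ for all $j$ belongs to $\mathscr C$ if and only if it belongs to $\mathscr T$.
3. If $K\ge3$, then $\mathscr C\ne\mathscr T$ for all powers.

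Section IV contains both proofs.

**Theorem 3.** Consider two transmitters with symmetric fading, and let $m_j=\mathbb EG_j^4$. For all sufficiently small $P_1,P_2$:

1. $\mathscr C=\mathscr T$ if $m_1m_2<\theta/\gamma^2\approx7.04$.
2. $\mathscr C\ne\mathscr T$ if $m_1m_2>\theta/\gamma^2$.

Gaussian gains fall under the second case. See Appendix D for the proof.

**Remark 1.** For inputs that are symmetric given $U$, the bounds (1) are the same under unit gains and random signs. Theorem 1 therefore describes what symmetric inputs achieve on the channel of [6].

It does not extend verbatim to all inputs on that channel. By [3, Thms. 1, 2], some threshold and input convey more than $1/\pi$ nat per unit energy. Transmitter 1 can use that input for a fraction of time proportional to $P_1$, while transmitter 2 supplies the threshold as a constant. This beats $\mathscr T$ when $P_2$ is fixed and $P_1$ is small. The next theorem gives a range in which asymmetry does not help.

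**Theorem 4.** For two transmitters with unit gains, there is $t_\circ>0$ such that every time-division point with $t_1,t_2\le t_\circ$ and $1/5\le t_1/t_2\le5$ is on the boundary of $\mathscr C$.

See Appendix E for the proof. Theorems 1 and 2 rest on the following inequality, in which $\bar t=1.15^2$.

**Proposition 1.** Let $0<t_0\le\bar t$. Let $S,T$ be independent symmetric random variables of finite variance, with $(\frac14-\eta(t_0))T^2\le0.9$ almost surely. Then
$$\mathbb Ef(S+T)\ge c(t_0)\quad\Longrightarrow\quad \mathbb ED(W_{S+T}\|W_T)\le\eta(t_0)\,\mathbb ES^2.$$

The almost sure condition is automatic when $t_0\le t^*$.

## IV. Proofs of Theorems 1 and 2

### A. A Lagrangian criterion

For $t_1,\dots,t_K>0$, put $g_j=c_j(t_j)-t_jc_j'(t_j)>0$, $w_j=1/g_j$ and $\rho_j=c_j'(t_j)/g_j$. Concavity gives
$$w_jc_j(s)-\rho_js\le1\quad(s\ge0),\qquad\text{with equality at }s=t_j.\tag3$$
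Label the transmitters so that $w_1\ge\dots\ge w_K$. For independent inputs of finite power, define
$$r_j=I(X_j;Y\mid X_{j+1},\dots,X_K,G),\qquad J=\sum_j\big(w_jr_j-\rho_j\mathbb EX_j^2\big).$$

**Lemma 1.** In each of the three models:

(a) If $J\le1$ for all inputs, then every tuple in $\mathscr C$ satisfies
$$\sum_j(w_jR_j-\rho_jP_j)\le1.\tag4$$
A time-division point with these burst SNRs attains equality.

(b) If $K=2$ and (4) holds on $\mathscr C$ for the burst SNRs of every time-division point, then $\mathscr C=\mathscr T$.

(c) If $J>1$ for some inputs and the burst SNRs of some time-division point, then $\mathscr C\ne\mathscr T$.

*Proof.* (a) Multiply (1) for $A=\{1,\dots,k\}$ by $w_k-w_{k+1}$, with $w_{K+1}=0$. Sum over $k$ and apply $J\le1$ for each value of $U$. Equality follows from (3).

(b) If $\mathscr C\setminus\mathscr T$ is non-empty, then by convexity it contains a pair with positive coordinates. That pair is a multiple, larger than one, of a time-division point. This contradicts (4).

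(c) By (3), all of $\mathscr T$ satisfies (4). Take a fraction $\varepsilon$ of time from the first slot, and use the given inputs there with successive decoding. Run time division with the remaining time and energies. The derivative of $\sum_jw_jR_j$ at $\varepsilon=0$ is $J-1>0$. ∎

### B. Pointwise bounds

Let $d(x,y)=D(W_{x+y}\|W_x)$ and
$$\bar d(x,y)=\tfrac12[d(x,y)+d(-x,y)],\qquad \bar f(x,y)=\tfrac12[f(y+x)+f(y-x)].$$
Both averages are even in each variable. Let $\psi=(\ln\ell')'$. The next three lemmas are proved in Appendices A, B and C.

**Lemma 2.**

(a) $\psi'\le2\delta$ on $\mathbb R$, $0\le\psi(x)\le2\delta x$ for $x\ge0$, and $\psi(x)\ge x/5$ on $[0,4/3]$.

(b) $-\frac12\le(\ln c')'\le-\theta$ and $c'(0)=1/\pi$.

(c) On $[0,2]$, $\ell(y)\le\sqrt{2/\pi}\,ye^{y^2/20}$, and hence $f'(y)\le\frac2\pi ye^{-0.45y^2}$.

(d) On $(0,\bar t\,]$, $\eta(t)\ge0.239$ and $t/5\le\eta(t)/c'(t)-1\le\min\{0.32t,\,0.373\}$.

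**Lemma 3.** Define
$$n(x,y)=e^{-\theta x^2}\Big(1+\sum_{i\ge1}a_i(xy)^{2i}\Big),\qquad a_i=\frac{0.814}{(i+1)(2i)!}.$$
For $0\le y\le4/3$, $0\le\nu\le0.32y^2$ and all $x$,
$$\bar d\le f(y)\,n,\qquad n\le e^{-(\theta-0.204y^2)x^2}\le1,\qquad f(y)\,n+\nu\big(\bar f-f(y)\big)\le f(y).$$

For $0<t_0\le\bar t$, write $c_0=c(t_0)$, $\eta_0=\eta(t_0)$ and $\kappa_0=\eta_0/c'(t_0)-1$.

**Lemma 4.** If $y^2\ge t_0$, $0\le\nu\le\kappa_0$ and $(\frac14-\eta_0)x^2\le0.9$, then
$$\bar d(x,y)+\nu\big(\bar f(x,y)-c_0\big)\le\eta_0y^2.$$

### C. Proof of Proposition 1

Let $F(t)=\mathbb E\bar f(T,\sqrt t)-c_0$. It suffices to find one $\nu\in[0,\kappa_0]$ such that
$$\mathbb E\bar d(T,\sqrt t)-\eta_0t+\nu F(t)\le0\quad\text{for all }t\ge0,\tag5$$
since we can then set $t=S^2$ and average. Lemma 4 covers $t\ge t_0$ for every such $\nu$.

For $t\le t_0$, put $\bar n(t)=\mathbb En(T,\sqrt t)$ and $M(t)=c(t)\bar n(t)-\eta_0t$. By Lemma 3, we only need $M+\nu F\le0$. Define
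$$\kappa(t)=\frac{c(t)-\eta_0t}{c_0-c(t)}=\eta_0\frac{t_0-t}{c_0-c(t)}-1.$$
By concavity, $\kappa$ increases from $0$ to its limit $\kappa(t_0)=\kappa_0$. By Cauchy's mean value theorem, $\kappa(t)/t$ is a value of $-\eta'/c'$, which is at most $0.32$ by Lemma 2(d). Lemma 3 therefore gives
$$M(t)+\kappa(t)F(t)\le0\quad\text{on }[0,t_0].\tag6$$

To replace $\kappa(t)$ by a constant, we show that $M$ changes sign at most once. For $t>0$, the condition $M(t)>0$ reads
$$\frac{1-\bar n(t)}{16/9-t}<\frac{1-\eta_0/\eta(t)}{16/9-t}.\tag7$$
The left side is non-decreasing, because $1-\bar n$ is concave on $[0,16/9]$ and non-negative at $16/9$.

For the right side, Lemma 2(d) gives $-\eta'/\eta=(1-c'/\eta)/t\ge1/(5+t)$. Integration gives $\eta\le5/(\pi(5+t))$. Hence
$$\frac\eta{\eta_0}-1\le\frac{1.66-t}{5+t}\le-\frac{\eta'}\eta\Big(\frac{16}9-t\Big),$$
which says that the right side of (7) is non-increasing.

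Since $M(t_0)\le0$, there is $t'\in[0,t_0]$ with $M>0$ on $(0,t')$ and $M\le0$ on $[t',t_0]$. Take $\nu=\kappa(t')$.

- On $(0,t')$, (6) forces $F<0$, so $M+\nu F\le M+\kappa F\le0$.
- On $[t',t_0]$, $M+\nu F$ is a convex combination of $M$ and $M+\kappa F$, which are both non-positive.

Continuity covers $t=0$. This proves (5). ∎

### D. From the proposition to the Lagrangian

Assume random signs from now on. Then $g_j,w_j,\rho_j$ are values of common functions $g,w,\rho$. Both $w$ and $\rho$ decrease, with limits $1/\ln2$ and $0$, and $\rho'=\eta w'$. Thus our labeling is $t_1\le\dots\le t_K$, and
$$\bar\eta(t,t')=\frac{\rho(t)-\rho(t')}{w(t)-w(t')},\qquad \bar\eta(t,t)=\eta(t),$$
is the average of $\eta$ over $[t,t']$ with weight $|w'|$. It decreases in both arguments. In particular,
$$\bar\eta(t,\infty)=\frac{c'(t)}{1-g(t)/\ln2}\tag8$$
decreases strictly from $1/\pi$ to $0$. Equation (2) says that $\bar\eta(P^\dagger,\infty)=1/4$.

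Let $S_k=\sum_{j\le k}G_jX_j$ and $V_k=\mathbb ES_k^2=\sum_{j\le k}\mathbb EX_j^2$. Put $I_0=0$, $I_k=r_1+\dots+r_k$ for $k<K$, and $I_K=\mathbb Ef(S_K)$. Mutual information is at most the mean divergence from any reference output law, so
$$I_k\le\mathbb ED(W_{S_K}\|W_{S_K-S_k}),\qquad r_1+\dots+r_K\le I_K.$$
Hence the $I_k$ are non-decreasing. With $w_{K+1}=\rho_{K+1}=0$,
$$J\le\bar J:=\sum_{k=1}^K\big[(w_k-w_{k+1})I_k-(\rho_k-\rho_{k+1})V_k\big].\tag9$$

**Lemma 5.** Let $0<\hat t\le\bar t$. Suppose that, for $1\le k<K$, we have $\eta(\hat t)\le\bar\eta(t_k,t_{k+1})$ and $(\frac14-\eta(\hat t))(S_K-S_k)^2\le0.9$ almost surely. Then $\bar J\le1$.

*Proof.* Write $I_K=c(s)$. Jensen's inequality gives $s\le V_K$. The case $s=0$ is trivial.

If $s\ge\hat t$, Proposition 1 gives $I_k\le\eta(\hat t)V_k$ for $k<K$. Those terms of (9) are non-positive, and the last term is at most $1$ by (3).

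If $s<\hat t$, use Proposition 1 with $t_0=s$. Together with $s\le V_K$, it gives $V_k\ge I_k/\eta(s)$ for every $k$. Summation by parts and (3) yield
$$\bar J\le\sum_k\frac{I_k-I_{k-1}}{c(s)}\big(w_kc(s)-\rho_ks\big)\le1.\qquad∎$$

**Lemma 6.** Suppose that one burst SNR tends to a finite limit above $P^\dagger$ and another tends to infinity. Then eventually $J>1$ for some symmetric inputs.

*Proof.* Call the two transmitters 1 and 2, and silence the others. Put $x=\sqrt{t_2}$ and $y=x+\sqrt x$. Let $X_2=\pm x$ equiprobably. Let $X_1=\pm y$ with probability $p/2$ each, and $X_1=0$ otherwise.

At $p=0$ we have $J=1$. Also $r_1=p\bar d(x,y)+O(p^2)$ and $r_1+r_2=(1-p)f(x)+p\bar f(x,y)$. Hence
$$\partial_pJ\big|_{p=0}\ge(w_1-w_2)\bar d(x,y)-w_2\ln2-\rho_1y^2.$$
Since $Q(x)\le e^{-x^2/2}$, we have $2\bar d\ge\Phi(\sqrt x)x^2/2-\ln2$, so $\liminf\bar d/y^2\ge1/4$. By (8), $(w_1-w_2)/4-\rho_1$ has a positive limit. The derivative is therefore eventually positive. ∎

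### E. Proof of Theorem 2

Either hypothesis of part 1 gives $\bar\eta(t_k,t_{k+1})\ge1/4$ for all $k<K$. Lemma 5 with $\hat t=t^*$ and Lemma 1(a) prove part 1.

For part 2, take a tuple in $\mathscr C$ with $R_j\ge P_j/4$. For any $t_j\le t^*$ with $\eta(t_j)\le R_j/P_j$, inequality (4) gives $\sum_jP_j/t_j\le1$. No such $t_j$ can be arbitrarily small, so $R_j/P_j<1/\pi$. We may thus choose $\eta(t_j)=R_j/P_j$. Slots of lengths $P_j/t_j$ achieve the tuple.

For part 3, fix $\tau_1<\min\{1/2,P_1/P^\dagger\}$, let $\tau_2\to0$, and apply Lemmas 6 and 1(c). ∎

### F. Proof of Theorem 1

If, say, $P_1>P^\dagger$, let $\tau_2\to0$. Lemmas 6 and 1(c) give $\mathscr C\ne\mathscr T$.

Now let $P_1,P_2\le P^\dagger$. The burst SNRs $t_1\le t_2$ of any time-division point satisfy
$$1/t_1+1/t_2\ge1/P^\dagger>1.66.\tag{10}$$
By Lemma 1, it suffices to show $\bar J\le1$. The case $t_1\le P^\dagger$ was treated above, so assume $t_1>P^\dagger$.

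By (10), $(t_1,t_2)$ is coordinatewise below one column of the following table.

| $t$ | 1.21 | 1.036 | 0.906 | 0.805 | 0.724 |
|---|---|---|---|---|---|
| $t'$ | 1.44 | 1.8 | 2.4 | 3.6 | $\infty$ |
| $\bar\eta(t,t')$, rounded | 0.2395 | 0.2395 | 0.2396 | 0.2399 | 0.2395 |

All five values exceed $\eta(\bar t)\approx0.2391$. Hence $\min\{\frac14,\bar\eta(t_1,t_2)\}=\eta(\hat t)$ for some $\hat t\le\bar t$, and $\epsilon:=\frac14-\eta(\hat t)\le0.011$.

By (8) and Lemma 2(b),
$$\bar\eta(t_1,t_2)\ge\frac{c'(t_1)}{4c'(P^\dagger)}\ge\frac14-\frac{t_1-P^\dagger}8.$$
By (10), $t_1-P^\dagger\le P^\dagger t_1/t_2\le2(P^\dagger)^2/t_2$. Thus $\epsilon t_2\le0.091$ and $\epsilon(5t_2+30)\le0.9$.

The functional $\bar J$ is linear in the law of $|X_2|$, so we may assume that $|X_2|=x$ is constant. If $x^2\le5t_2+30$, Lemma 5 applies.

Otherwise put $p=e^{-x^2/10}$ and $q=\Pr\{S_1+Z>x\}$. Symmetry and Chebyshev's inequality give $q\le\frac12e^{-x^2/8}+2V_1/x^2$. Therefore
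$$I_1\le H_b(q)\le q\ln(1/p)-\ln(1-p)\le V_1/5+3p.$$
Lemma 2(b) gives $\ln2\le c(t_2)+c'(t_2)/\theta$ and $\rho_2\ge e^{-t_2/2}/(\pi\ln2)$. Also $w_1\le w(0.6)<46$ and $\bar\eta(t_1,t_2)>1/5$. It follows that
$$\bar J\le3w_1p+w_2\ln2-\rho_2x^2\le1+3w_1p-\rho_2\Big(x^2-t_2-\frac1\theta\Big)\le1+(7-12)e^{-t_2/2}<1.\qquad∎$$

## V. Conclusion

For two transmitters with random signs and a one-bit ADC, we found the exact range of powers in which time division with antipodal signaling achieves the capacity region. Above that range, rare pulses that cancel a strong interferer give strictly better rates. We have not determined the whole region there, nor the whole region for unit gains, where one transmitter can shift the threshold for the other.

## Appendix A: Proof of Lemma 2

We use a classical identity for Owen's $T$ function [10], which can be checked by differentiation:
$$1-u(x)^2=\frac4\pi\int_0^1\frac{e^{-x^2(1+s^2)/2}}{1+s^2}\,ds.$$
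Since $\ell'=u'/(1-u^2)$, it gives $\ell'(x)=\sqrt{2/\pi}\big/\mathbb Ee^{-x^2\Omega/2}$ for a random variable $\Omega\in[0,1]$ of mean $4/\pi-1=2\delta$.

Let $\mathbb E_x$ denote expectation after tilting by $e^{-x^2\Omega/2}$. Then
$$\psi(x)=x\,\mathbb E_x\Omega,\qquad \psi'(x)=\mathbb E_x\Omega-x^2\operatorname{Var}_x\Omega,$$
and $\mathbb E_x\Omega$ decreases in $|x|$. Also $\psi(x)=2u(x)\ell'(x)-x$, so $\psi(4/3)>0.284>4/15$. This proves (a), and shows that $\ell'(x)\le\sqrt{2/\pi}\,e^{\delta x^2}$.

Next,
$$c'(t)=\frac{e^{-t/2}}{\sqrt{2\pi}}\int_0^1\ell'(s\sqrt t)\,ds.$$
The logarithmic derivative of the integrand in $t$ lies in $[0,\delta]$, which proves (b).

For (c), $\int_0^1e^{\delta ts^2}ds$ is log-convex in $t$. It equals $1$ at $t=0$ and is below $1.217<e^{1/5}$ at $t=4$.

For (d), part (b) gives $\eta/c'\le(e^{t/2}-1)/(t/2)\le1+0.32t$ on $(0,\bar t\,]$. Hence $(\ln\eta)'\ge-0.32>(\ln c')'$, so $\eta/c'$ increases there. At $\bar t$ we have $\eta\approx0.23912$ and $\eta/c'\approx1.3729$. Finally, (b) and Jensen's inequality give $\pi\eta\ge e^{-t/4}$, while (c) gives $\pi c'\le e^{-0.45t}$. Thus $\eta/c'\ge1+t/5$. ∎

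## Appendix B: Proof of Lemma 3

Since $\psi'\le2\delta$, we have $\ell'(x+s)\le\ell'(s)e^{x\psi(s)+\delta x^2}$. For $y\ge0$ this yields
$$\partial_yd(x,y)=u'(x+y)\int_0^y\ell'(x+s)\,ds\le u'(y)e^{-\theta x^2}\int_0^y\ell'(s)e^{-x(y-\psi(s))}ds.\tag{11}$$
Average over $\pm x$. For $s\le y\le4/3$, Lemma 2(a) gives
$$\cosh\big(x(y-\psi(s))\big)\le1+\Big(1-\frac s{5y}\Big)^2(\cosh xy-1).$$
The squared factor decreases in $s$ and has mean $61/75<0.814$, while $\ell'$ increases. Chebyshev's integral inequality gives
$$\partial_y\bar d\le f'(y)e^{-\theta x^2}\big[1+0.814(\cosh xy-1)\big].$$
Integrate in $t=y^2$. Since $c'$ decreases, the same inequality gives $\bar d\le f(y)n$.

Lemma 2(b) implies $c(t+s)-c(t)\le c'(t)(1-e^{-\theta s})/\theta$ for all $s\ge-t$. Taking $t=y^2$ and $s=x^2\pm2xy$ gives
$$\nu\big(\bar f-f(y)\big)\le\alpha f(y)\big(1-e^{-\theta x^2}\cosh2\theta xy\big),\qquad \alpha=\frac{\nu c'(y^2)}{\theta f(y)}\le\frac{0.32}\theta<0.9.$$
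We have $\theta x^2\ge0.204(xy)^2$. Comparing power series in $xy$, both remaining claims follow from
$$a_i\le(1-\alpha)\frac{0.204^i}{i!}+\alpha\frac{(2\theta)^{2i}}{(2i)!}\qquad(0\le\alpha\le0.9).$$
For $i=1,2$, $a_i$ is below each of the two fractions. For $i=3$, $a_3<0.00029$ and the right side exceeds $0.00032$. For $i\ge4$, the ratio $a_i\,i!/0.204^i$ decreases and is below $0.06$. ∎

## Appendix C: Proof of Lemma 4

We may take $x,y\ge0$. By Lemma 2(d), $\nu\le\min\{0.32t_0,0.373\}$ and $\eta_0\ge0.239$.

**The range $y\le4/3$.** By Lemma 3, the left side of the claim is at most
$$f(y)+\nu(f(y)-c_0)\le c_0+(1+\kappa_0)c'(t_0)(y^2-t_0)=\eta_0y^2.$$

**The range $4/3\le y\le2$.** Write
$$\Sigma:=2\partial_y(\bar d+\nu\bar f)=\Lambda(y+x)+\Lambda(y-x),\qquad \Lambda(s)=u'(s)\big[(1+\nu)\ell(s)+\ell(y-s)\big].$$
Since $3/\pi<4\eta_0$, it suffices to show that $\pi\Sigma/(2y)\le1.5$. Note that
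$$\partial_y\bar d-\partial_y\bar f=\tfrac12\ell(x)\big[u'(y-x)-u'(y+x)\big]\ge0.\tag{12}$$

If $x\le0.6$, then (11), (12) and Lemma 2(c) give
$$\frac{\pi\Sigma}{2y}\le2.746\,e^{-0.45y^2-\theta x^2}\cosh xy\le2.746\,e^{-0.27y^2-0.36\theta}<1.5.$$

If $x\ge0.6$, use $y-\psi(s)\ge2\theta y$ in (11), and bound $f'(y+x)$ by Lemma 2(b). This gives
$$\Lambda(y+x)\le f'(y)\Big(1+\nu+\frac{\nu x}y\Big)e^{-\theta x^2-2\theta xy}\le0.756f'(y),$$
because the factor multiplying $f'(y)$ decreases in both $x$ and $y$.

We claim that $\Lambda(s)\le\frac2\pi ye^{0.075y^2}$ for all $s\le y$. For $0\le s\le y$, convexity of $\ell$ on $[0,\infty)$ gives
$$\Lambda(s)\le u'(s)\ell(y)(1+\nu s/y)\le\tfrac2\pi y\,e^{y^2/20+\nu^2/(2y^2)},$$
and $\nu^2/2\le0.025y^4$. For $s\le0$, completing the square gives
$$\Lambda(s)\le\frac2\pi\int_0^ye^{-s^2/2+\delta(s-r)^2}dr\le\frac2\pi y\int_0^1e^{0.188y^2r^2}dr.$$
The last integral is log-convex in $y^2$, equals $1$ at $y=0$, and is below $1.32<e^{0.3}$ at $y=2$. This proves the claim.

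Hence $\pi\Sigma/(2y)\le e^{0.075y^2}+0.756e^{-0.45y^2}$. This bound is convex in $y^2$ and below $1.49$ at both endpoints.

**The range $y\ge2$, $x\le1.4$.** By Lemma 2(b), $f'\le0.453$ everywhere and $f'\le0.298$ on $[2,\infty)$. Thus
$$\Sigma\le1.373(0.453+0.298)+u'(0.6)\ell(1.4)<1.85<4\eta_0y.$$

**The range $y\ge2$, $x\ge1.4$.** Let $z=y-x$ and $h=-(\ln\Phi)''$. Then
$$h(r)+h(-r)=1+\psi'(r)\le4/\pi,\qquad h(-r)-h(r)=2\ell''(r).$$
Also $h\le1$, since $1-h(r)=\operatorname{Var}(Z\mid Z<r)$. It follows that
$$\partial_r^2D(W_z\|W_r)=\Phi(z)h(r)+Q(z)h(-r)$$
is at most $2/\pi$ when $rz\ge0$, and at most $2/\pi+\theta u(z)$ when $r<0<z$. Taylor's formula at $r=z$ gives
$$d(-x,y)\le\frac{y^2}2-\frac\theta2\Delta,\qquad \Delta=y^2-\max\{u(z),0\}\,x^2.$$

Moreover, $d(x,y)\le-\ln\Phi(x)<0.085$ and
$$\nu(\bar f-c_0)\le0.32t_0(\ln2-0.239t_0)<0.161.$$
With $\epsilon=\max\{\frac14-\eta_0,0\}\le0.011$, it remains to prove
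$$\Delta\ge11.01\,\epsilon y^2+2.25.\tag{13}$$

First, $\Delta\ge1.5y$. This is clear for $z\le0$, and for $z\ge1$ we have $\Delta\ge2y-1$. For $0\le z\le1$, use $u(z)\le0.8z$. The expression $y^2-0.8z(y-z)^2-1.5y$ increases in $y\ge2$, and at $y=2$ it is at least $1-0.8\cdot\frac{32}{27}>0$.

Now (13) follows in three cases.

- If $y\le10$, then $1.5y\ge0.122y^2+2.25$.
- If $10\le y\le1.1x$, then $\epsilon x^2\le0.9$ makes the right side of (13) less than $15$.
- If $y\ge\max\{10,1.1x\}$, then $\Delta\ge0.17y^2\ge0.122y^2+2.25$. ∎

## Appendix D: Proof of Theorem 3

Put $\lambda=w_2/w_1\le1$ and $\mu_j=c_j'(t_j)$. Then $\lambda g_2=g_1$, and $J\le1$ is equivalent to
$$L:=r_1+\lambda r_2-\mu_1\mathbb EX_1^2-\lambda\mu_2\mathbb EX_2^2\le g_1.\tag{14}$$
Let $P_1,P_2\to0$. Since $g_1\le g_2$ and $\min_jt_j\le P_1+P_2$, we have $t_1\to0$ and $\mu_1\to1/\pi$, uniformly over time-division points.

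The reference laws used for (9) give $L\le\mathbb E\mathcal L(X_1^2,X_2^2)$, where
$$\mathcal L(p,q)=\mathbb E\big[((1-\lambda)\bar d+\lambda\bar f)(\sqrt q\,G_2,\sqrt p\,G_1)\big]-\mu_1p-\lambda\mu_2q.$$
Both $\bar d$ and $\bar f$ are smooth functions of $(x^2,y^2)$ whose derivatives grow polynomially. Thus $\mathcal L$ is smooth on the closed quadrant. Up to sixth-order terms,
$$\pi\bar d=y^2-\gamma y^4-\theta x^2y^2,\qquad \pi\bar f=x^2+y^2-\gamma(x^4+6x^2y^2+y^4).$$
Since $6\gamma=1+\theta$, the quadratic part of $\pi\mathcal L$ is
$$-\gamma m_1p^2-(\theta+\lambda)pq-\lambda\gamma m_2q^2.\tag{15}$$

*Part 1.* On the axes, $\mathcal L\le g_1$ by (3). By (12), $\bar f\le f(x)+\bar d$, so $\mathcal L(p,q)>g_1$ forces $\mathbb E\bar d>\mu_1p$.

Apply Lemma 3 for $y^2\le t^*$, and Lemma 4 with $t_0=t^*$, $\nu=0$ otherwise. They give a constant $a>0$ such that
$$\bar d(x,y)\le y^2\big(1/\pi-a\min\{1,x^2+y^2\}\big).$$
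Hence the set $\{\mathcal L>g_1\}$ shrinks to the origin. If it were non-empty, it would contain an interior maximum of $\mathcal L$. But the Hessian determinant of (15) is
$$4\lambda\gamma^2m_1m_2-(\theta+\lambda)^2\le-\theta^2\big(1-\gamma^2m_1m_2/\theta\big)<0,$$
uniformly in $\lambda$. No interior maximum lies near the origin, and Lemma 1(a), (b) applies.

*Part 2.* For small powers, continuity provides a time-division point with $\lambda=\theta$. Then $t_1,t_2\to0$ and $\pi g_j\sim\gamma m_jt_j^2$.

Take $X_j=\pm\sqrt{t_j/2}$ equiprobably. The bound on $r_1+r_2$ is exact. The error in the bound on $r_1$ is the mean of $D(\frac12W_{x+y}+\frac12W_{x-y}\|W_x)$ over the received amplitudes. This divergence is $O(x^2y^4)$ near the origin and at most $y^2/\pi$ everywhere, so its mean is $O(t_1^3)$. By (15),
$$J=\frac L{g_1}\longrightarrow\frac32-\frac12\sqrt{\frac\theta{\gamma^2m_1m_2}}>1.$$
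Lemma 1(c) completes the proof. ∎

## Appendix E: Proof of Theorem 4

Let $\phi(v)=\ln2-H_b(\frac{1+v}2)\ge v^2/2$, so that $f=\phi\circ u$. Define
$$A(s)=s^2/\pi-f(s),\qquad \zeta(s)=\sqrt{2/\pi}\,s-u(s),\qquad B=A-\zeta^2/2.$$
The function $A$ is convex, since $f''\le u'\ell'\le2/\pi$. For $s>0$, we have $B'=(\sqrt{2/\pi}\,u-f')+u'\zeta>0$, by Lemma 2(b) and $u(s)\ge\sqrt{2/\pi}\,se^{-s^2/6}$.

**Step 1: a single-user bound.** If $S$ has mean $b$, then
$$I(S;\Gamma(S+Z))-\operatorname{Var}(S)/\pi\le0.0398\,A(b).\tag{16}$$
For $b=0$ this follows from $A\ge0$. By symmetry, let $b>0$. Choose $r\in(0,b]$ with $\ell(r)=\sqrt{2/\pi}\,b$, and put $z=\theta r^2$.

The left side of (16) is at most the supremum over $s$ of $D(W_s\|W_r)-(s-b)^2/\pi$. The derivative of this expression is
$$\tfrac2\pi(b-s)-u'(s)\big(\ell(r)-\ell(s)\big).$$
It is non-negative for $s\le0$ because $f'(|s|)\le2|s|/\pi$, and for $0\le s\le r$ because $\ell(s)\ge\sqrt{2/\pi}\,s$. For $s\ge r$,
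$$D(W_s\|W_r)=\iint_{r<x<y<s}\ell'(x)u'(y)\,dx\,dy\le e^{-z}(s-r)^2/\pi.$$
The supremum is therefore at most $(b-r)^2/(\pi(e^z-1))$.

With $a=\delta r^2$, we have $b/r\le\int_0^1e^{as^2}ds\le(e^a+2)/3$. Hence $1-r/b\le(e^a-1)/(e^a+2)\le3a/8$. Lemma 2(b) gives $\pi A(b)\ge b^2z/(2+z)$. The ratio of the supremum to $A(b)$ is thus at most
$$\frac{9\delta^2}{64\theta^2}\cdot\frac{z(2+z)}{e^z-1}\le\frac{9\delta^2}{32\theta^2}<0.0398.$$

**Step 2: a global bound.** Let $S=X_1+X_2$, $b=\mathbb ES$, $v_j=\operatorname{Var}X_j$ and $\lambda\in[0.0398,1]$. Applying (16) given $X_2$, and then convexity of $A$, gives
$$r_1-v_1/\pi\le\lambda\,\mathbb EA(S).$$
Since $b^2/\pi=\frac12(\mathbb Eu(S)+\mathbb E\zeta(S))^2$, the Cauchy–Schwarz inequality gives
$$r_1+r_2-\frac{v_1+v_2}\pi-\frac{b^2}{\pi(1+\lambda)}=-\mathbb EA(S)-\phi(\mathbb Eu(S))+\frac{\lambda b^2}{\pi(1+\lambda)}\le-\mathbb EA(S)+\frac\lambda2\mathbb E\zeta(S)^2.$$
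Add these with weights $1-\lambda$ and $\lambda$, and use $(\mathbb EX_1)^2+\lambda(\mathbb EX_2)^2\ge\lambda b^2/(1+\lambda)$. The result is
$$r_1+\lambda r_2-\big(\mathbb EX_1^2+\lambda\mathbb EX_2^2\big)/\pi\le-\lambda^2\,\mathbb EB(S).\tag{17}$$

**Step 3: the optimal supports shrink to zero.** Suppose that (14) fails along a sequence with $t_1\le t_2\le5t_1\to0$. Then $\liminf\lambda\ge1/25$ and $\mu_j\to1/\pi$.

Inputs with $L\ge0$ have bounded second moments. The $r_j$ are weakly continuous and the costs are lower semicontinuous, so $L$ has a maximizer. At these maximizers, (17) gives $\mathbb EB(S)\to0$. Hence $r_1+r_2\le\mathbb Ef(S)\to0$, and $L\ge0$ forces $\mathbb EX_j^2\to0$.

By the first-order conditions, as in [6, Sec. IV], the support points of $X_1$ and $X_2$ respectively maximize
$$\mathbb E\big[(1-\lambda)D(W_{s+X_2}\|P_{Y|X_2})+\lambda D(W_{s+X_2}\|P_Y)\big]-\mu_1s^2,$$
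$$I(X_1;Y\mid X_2=s)+\lambda D(P_{Y|X_2=s}\|P_Y)-\lambda\mu_2s^2.$$
Once $\mathbb EX_1^2\le1$, both output probabilities given $X_2=x$ are at least $Q(1+|x|)$ [6, Lemma 3]. Their logarithms are thus $O(1+x^2)$. It follows that the information terms converge uniformly in $s$ to $f(s)$ and $\lambda f(s)$. Since $f$ is bounded and $A$ vanishes only at $0$, both supports shrink to $\{0\}$.

**Step 4: a local expansion.** Let $\tilde X_j=X_j-\mathbb EX_j$. For smooth $h$, Taylor's formula gives
$$\Delta_jh(x):=\mathbb Eh(x+\tilde X_j)-h(x)=\tfrac12v_j\big(h''(x)+o(1)\big),$$
also after differentiation in $x$ near $0$. We have
$$r_1+\lambda r_2=\mathbb Ef(S)-(1-\lambda)\,\mathbb E\phi\big(\mathbb E[u(S)\mid X_2]\big)-\lambda\,\phi(\mathbb Eu(S)).$$
Keep $b$ fixed, and take the mixed difference obtained by replacing $\tilde X_1$, $\tilde X_2$ or both by $0$. Before their coefficients, the three terms contribute as follows.

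- The first gives $\Delta_1\Delta_2f(b)=(-6\gamma/\pi+o(1))v_1v_2$.
- The second gives $\Delta_2[\phi(u+\Delta_1u)-f](b)=(-1/\pi+o(1))v_1v_2$, since $(\ell u'')''(0)=-4/\pi$.
- The third gives $o(v_1v_2)$, since $\phi'(0)=u''(0)=0$.

Consequently, with $T_j=b+\tilde X_j$ and $i_j=I(T_j;\Gamma(T_j+Z))$,
$$r_1+\lambda r_2=i_1+\lambda i_2-(\theta+\lambda+o(1))\,v_1v_2/\pi.$$

Strong concavity of $c$ near $0$ gives $\mathbb Ef(T_j)\le c(v_j)+b^2/\pi-a'\operatorname{Var}(T_j^2)$ for a fixed $a'>0$. As $u(s)/s$ is smooth in $s^2$, the Cauchy–Schwarz inequality gives
$$\mathbb Eu(T_j)=\big(\sqrt{2/\pi}+o(1)\big)b+o(1)\sqrt{\operatorname{Var}(T_j^2)}.$$
Using $\phi(v)\ge v^2/2$, we obtain $i_j\le c(v_j)+o(b^2)$. The cost of the means absorbs this error, so eventually
$$L\le c(v_1)-\mu_1v_1+\lambda\big(c(v_2)-\mu_2v_2\big)-\frac{\theta+\lambda}{2\pi}v_1v_2.$$

The right side attains its maximum over the quadrant at a point with $v_j\le t_j$. Its Hessian determinant there is at most $\lambda(4\gamma^2-\theta)/\pi^2+o(1)<0$. The maximum therefore lies on an axis, where it is at most $g_1$. This contradicts the failure of (14), and Lemma 1(a) completes the proof. ∎
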